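# The Cost of Contraction in Some Metric: Square-Root and Cube-Root Laws for Gradient-Based Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many gradient evaluations are needed to minimize a smooth function whose gradient flow is contracting in some metric. The dimension is unrestricted, and the metric is not given to the algorithm. Let $\chi$ be the condition number of the metric, and let $\kappa$ be the ratio of the smoothness constant to the contraction rate. The convergence time of the flow grows only as $\log\chi$. We show that no algorithm shares this property. For each sufficiently large $\kappa$, and $\chi$ large in terms of $\kappa$, reaching relative accuracy $\varepsilon$ takes at least $\chi^{1/2-\nu}\log(1/\varepsilon)$ evaluations deterministically and $\chi^{1/3-\nu}\log(1/\varepsilon)$ with randomization, where $\nu=O((\log\kappa)/\kappa)$. Conversely, gradient descent with a small step needs $O(\kappa\chi^{1/2}\log(\kappa\chi/\varepsilon))$ evaluations, and a randomized midpoint method needs $O(\kappa\chi^{1/3}\log(\kappa\chi/\varepsilon))$. The optimal exponents of $\chi$ therefore tend to $1/2$ and $1/3$ as $\kappa$ grows, and randomization gives a polynomial advantage even though gradients are exact.

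## 1 Introduction

Wensing and Slotine [1] showed that contraction [2] can take the place of strong convexity in the analysis of continuous-time gradient descent. Any contraction metric certifies exponential convergence to a global minimum, and strong convexity is the case of the identity metric. In continuous time, the added generality is almost free. If the flow contracts at rate $\alpha$ in a metric with condition number $\chi$, it reaches relative accuracy $\varepsilon$ by time $\alpha^{-1}\log(\sqrt\chi/\varepsilon)$. The authors note that computation requires a discrete implementation, and they point to work on discretizations that preserve continuous-time rates. We ask how much of their guarantee any implementation can keep.

The best earlier general bound that we know of comes from the Polyak–Łojasiewicz (PL) inequality [3,4]. Contraction implies this inequality with constant $\alpha/\chi$, so the cost of gradient descent is at most linear in $\chi$, up to a logarithm. Yue, Fang and Lin [5] proved that deterministic methods cannot beat gradient descent on the PL class, but their result does not address the smaller class considered here. Step-size results in contraction theory concern a fixed norm, or use the exponential map of a known metric [6]. Lower bounds for geodesically convex optimization [7,8] also concern a known metric.

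Other work limits particular discretizations. Elkabetz and Cohen [9] showed that gradient descent may need exponentially small steps to track a nonconvex gradient flow. Numerical stability also restricts the rates that standard integrators inherit from a flow [10,11]. An optimization algorithm, however, need not track the flow. It can take long steps, compare function values, and keep any point that lowers the cost.

Our main result is that these freedoms are of almost no help with the dependence on $\chi$. We determine its optimal exponent, for deterministic and for randomized algorithms, up to an error that vanishes as the ratio $\kappa$ of smoothness to contraction rate grows. In both cases the exponent is attained by integrating the flow accurately. The resulting cost is polynomially smaller than the PL bound, and exponentially larger than the convergence time of the flow.

Several ingredients are borrowed. The randomized integrator and its order $3/2$ are known [12–14]. Hiding small bumps between sample points is the classical route to lower bounds in numerical integration (see [12]), and a related device separates deterministic from randomized search for stationary points in one dimension [15]. Chains of coordinates concealed by a rotation come from [16–18]. The new ingredient is a tree of such chains, with shortcuts that every trajectory takes and that are expensive for an algorithm to find. Trajectories are amplified at each level of the tree, but the amplifications do not multiply.

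Section 2 states the main result, and Section 3 proves the upper bounds. Section 4 constructs the hard gradient systems, and Section 5 derives the lower bounds. Section 6 concludes. One differential estimate is proved in the Supporting Information.

## 2 Contraction and the Cost of Optimization

Throughout, $\varphi_t$ is the flow of $\dot x=-\nabla f(x)$, $D\varphi_t$ is its Jacobian, and $\delta x(t)=D\varphi_t\,\delta x(0)$ is a differential displacement. Norms are Euclidean. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Contraction Metrics and Overshoot

**Definition 1 (Contracting Objectives).** The class $\mathcal F(L,\alpha,\chi)$ consists of the $C^2$ functions $f:\mathbb R^n\to\mathbb R$, for any $n$, with $\|\nabla^2f\|\le L$ and for which some $C^1$ symmetric metric $M(x)$ satisfies
$$I\preceq M\preceq\chi I,\qquad \dot M+A^\top M+MA\preceq-2\alpha M,\qquad A=-\nabla^2f .$$
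We write $\kappa=L/\alpha\ge1$.

Each such function has a unique minimizer $x^\star$, which attracts all trajectories [1]. The next proposition is standard. Its second part is the usual converse construction (see, e.g., [19]).

**Proposition 1 (Metrics and Overshoot).** *(a) If $f\in\mathcal F(L,\alpha,\chi)$, then for all $x$ and $t\ge0$,*
$$\|D\varphi_t(x)\|\le\sqrt\chi\,e^{-\alpha t}.\tag{1}$$
*(b) If $f$ is smooth, $\|\nabla^2f\|\le L$, and $\|D\varphi_t(x)\|\le Ke^{-2\alpha t}$ for all $x$ and $t\ge0$, then $f\in\mathcal F(L,\alpha,2\kappa K^2)$.*

*Proof.* Part (a) follows from $\frac{d}{dt}(\delta x^\top M\delta x)\le-2\alpha\,\delta x^\top M\delta x$. For (b), let
$$M=4L\int_0^{T}e^{2\alpha t}D\varphi_t^\top D\varphi_t\,dt,\qquad T=\max\{1/L,\ \alpha^{-1}\log K\}.$$
Along the flow,
$$\tfrac{d}{dt}(\delta x^\top M\delta x)+2\alpha\,\delta x^\top M\delta x=4L\left(e^{2\alpha T}\|\delta x(t+T)\|^2-\|\delta x(t)\|^2\right)\le0 .$$
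The hypothesis gives $M\preceq2\kappa K^2I$. The bound $\|\delta x(t)\|\ge e^{-Lt}\|\delta x(0)\|$ gives $M\succeq I$. ∎

**Example 1.** If $M$ is constant, the contraction inequality forces every eigenvalue of $\nabla^2f$ to be at least $\alpha$. Then $f$ is strongly convex, and $\chi$ has no effect on the cost of minimizing it. For a state-dependent metric, (1) and the identity $\nabla f(\varphi_tx)=D\varphi_t(x)\nabla f(x)$ give
$$f(x)-f(x^\star)=\int_0^\infty\|\nabla f(\varphi_tx)\|^2dt\le\frac{\chi}{2\alpha}\|\nabla f(x)\|^2 .$$
This is the PL inequality mentioned above.

### 2.2 Main Result

**Definition 2 (Query Complexity).** An algorithm is given $n,L,\alpha,\chi,\varepsilon$. It queries $f$ and $\nabla f$ at adaptively chosen points and returns a point $\hat x$. Taking the origin as the initial guess, it succeeds if $\|\hat x-x^\star\|\le\varepsilon\|x^\star\|$. Let $Q_{\rm det}(\kappa,\chi,\varepsilon)$ be the least query budget with which a deterministic algorithm succeeds on every $f\in\mathcal F(L,\alpha,\chi)$. Define $Q_{\rm ran}$ likewise for randomized algorithms that succeed with probability at least $2/3$ on every such $f$.

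Scaling $f$ shows that these quantities depend on $L$ and $\alpha$ only through $\kappa$.

**Theorem 1 (Square-Root and Cube-Root Laws).** *Let $0<\varepsilon\le1/2$.*

*(a) For all $\kappa,\chi\ge1$,*
$$Q_{\rm det}\le C\kappa\,\chi^{1/2}\log\frac{\kappa\chi}{\varepsilon},\qquad Q_{\rm ran}\le C\kappa\,\chi^{1/3}\log\frac{\kappa\chi}{\varepsilon}.$$

*(b) There are absolute constants $\kappa_0,C_0$ such that, for every $\kappa\ge\kappa_0$ and every $\chi\ge\chi_0(\kappa)$,*
$$Q_{\rm det}\ge\chi^{1/2-\nu}\log\frac1\varepsilon,\qquad Q_{\rm ran}\ge\chi^{1/3-\nu}\log\frac1\varepsilon,\qquad\nu=\frac{C_0\log\kappa}{\kappa}.$$
*The lower bounds hold for $C^\infty$ objectives, even if each query returns derivatives of all orders.*

**Remark 1.** Some loss $\nu$ is unavoidable. We always have $\|D\varphi_t\|\le e^{Lt}$. Take the geometric mean of this bound and (1), with weight $\vartheta=1/(2\kappa+2)$ on the former. The result is $\|D\varphi_t\|\le\chi^{(1-\vartheta)/2}e^{-\alpha t/2}$. The proof of (a) uses contraction only through (1), so (a) also holds with $\chi^{1-\vartheta}$ in place of $\chi$. Thus the order of $\nu$ is optimal up to the factor $\log\kappa$.

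## 3 Following a Contracting Gradient Flow

Since the derivatives of $M$ are not controlled, we use a Lyapunov function built directly from the flow:
$$W(x)=\int_0^\infty e^{\alpha t}\|\nabla f(\varphi_tx)\|^2dt .$$
Cauchy–Schwarz gives $\|x-x^\star\|\le\int_0^\infty\|\nabla f(\varphi_tx)\|dt\le\sqrt{W/\alpha}$. Together with (1), this yields
$$\alpha\|x-x^\star\|^2\le W(x)\le\alpha\kappa^2\chi\|x-x^\star\|^2.\tag{2}$$
Normalize $f(x^\star)=0$. Integration by parts gives $W=f+\alpha\int_0^\infty e^{\alpha t}f\circ\varphi_t\,dt$. By (1), we may differentiate under the integral, and
$$\|\nabla W\|\le\|\nabla f\|+\alpha\sqrt\chi\int_0^\infty\|\nabla f(\varphi_tx)\|dt\le\|\nabla f\|+\sqrt{\alpha\chi W}.\tag{3}$$

**Proposition 2 (Tolerance to Integration Error).** *Let $H=1/(4L)$ and $g=\|\nabla f(x)\|$. Let $x'$ be a random point whose error $r=\|x'-\varphi_Hx\|$ satisfies $r\le Hg$ and $\mathbb Er^2\le H^2g^2/(36\chi)$. Then $\mathbb EW(x')\le e^{-1/(8\kappa)}W(x)$.*

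*Proof.* Since $e^{-Lt}g\le\|\nabla f(\varphi_tx)\|\le e^{Lt}g$ and $\alpha H\le1/4$,
$$W(\varphi_Hx)\le e^{-\alpha H}W(x)-\tfrac38Hg^2 .$$
On the segment from $\varphi_Hx$ to $x'$ we have $\|\nabla f\|\le2g$. By (3), the maximum $\bar W$ of $W$ on this segment satisfies
$$\bar W\le W(\varphi_Hx)+2gr+r\sqrt{\alpha\chi\bar W}\le W(\varphi_Hx)+\frac{Hg^2}8+\frac{\alpha H}4\bar W+\frac{9\chi r^2}H .$$
Taking expectations gives $(1-\alpha H/4)\,\mathbb EW(x')\le e^{-\alpha H}W(x)$. Finally, $1-\alpha H/4\ge e^{-\alpha H/2}$. ∎

*Proof of Theorem 1(a).* Let $h=H/m$ and
$$\Phi_\tau(x)=x-h\nabla f\big(x-\tau h\nabla f(x)\big).$$
Obtain $x'$ from $x$ by applying $\Phi_{\tau_0},\dots,\Phi_{\tau_{m-1}}$. The choice $\tau_i=0$ is gradient descent. Independent uniform $\tau_i\in[0,1]$ give the randomized midpoint method of [12–14], whose error estimate we recall.

Put $y_i=\varphi_{ih}x$ and $d_i=\Phi_{\tau_i}(y_i)-y_{i+1}$. The speed of the flow is at most $2g$ on $[0,H]$, so $\|d_i\|\le4Lh^2g$. Moreover,
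$$y_{i+1}=y_i-h\int_0^1\nabla f(\varphi_{\tau h}y_i)\,d\tau,\qquad\|y_i-\tau h\nabla f(y_i)-\varphi_{\tau h}y_i\|\le Lh^2g .$$
In the randomized case the $d_i$ are therefore independent with $\|\mathbb Ed_i\|\le L^2h^3g$.

The map $\Phi_\tau-\mathrm{id}$ is $2Lh$-Lipschitz, and $2Lhm=1/2$. Summing the error recursion bounds the global error by $2\max_j\|\sum_{i<j}d_i\|$, both pointwise and in the root-mean-square norm. Hence $r\le2Hg/m$ in both cases, and $(\mathbb Er^2)^{1/2}\le3Hg\,m^{-3/2}$ in the randomized case.

Proposition 2 thus applies with $m=\lceil12\chi^{1/2}\rceil$ for gradient descent and with $m=\lceil7\chi^{1/3}\rceil$ for the randomized method. By (2) and Markov's inequality, $\lceil8\kappa\log(3\kappa^2\chi/\varepsilon^2)\rceil$ repetitions suffice. ∎

## 4 Contracting Gradient Systems That Are Hard to Follow

We first describe the idea. Each coordinate acts as a switch. It rests near zero until it receives a small push, and then travels to a distant endpoint in logarithmic time. Some switches, called *drivers*, start one another in sequence. A moving driver also crosses many narrow cells, where it pushes other switches called *sensors*. Once enough sensors have fired, the rest of the sequence is skipped. The flow crosses all the cells in bounded time, whereas a query inspects only one cell per driver.

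Long drivers have many cells, but a long sequence of long drivers would produce a large overshoot. We therefore arrange the drivers in a tree, with many short ones and few long ones.

### 4.1 Construction

Set $\gamma=1$ for the deterministic bound and $\gamma=2/3$ for the randomized bound. Fix $0<\eta\le1/4$ and an integer $k\ge2$. Let $B$ be an integer that is sufficiently large in terms of $\eta$ and $k$. Constants $C$ do not depend on $\eta$, $k$ or $B$.

**Scales.** Put $S_0=B^{6^{k+1}}$. For $0\le i<k$, define
$$N_i=S_i^\gamma,\qquad\rho_i=N_i/N_{i-1}\quad(N_{-1}=1),\qquad S_{i+1}=\begin{cases}S_i\sqrt{\rho_i},&i<k-1,\\ S_i\rho_i,&i=k-1.\end{cases}$$
Write $S=S_k$. Since $\rho_i=S_0^{\gamma(\gamma/2)^i}$, the numbers $S_i,N_i,\rho_i$ with $i\ge0$ are positive integer powers of $B$, and
$$N_{k-1}\ge S^{\gamma(1-2^{1-k})}.\tag{4}$$

**Coordinates.** Take an ordered tree of height $k$ in which each node of height $i+1$ has $\rho_i$ children. Each node $v$ carries a driver coordinate $x_v$. Each non-root node, of height $i$, also carries a *bank* of sensor coordinates. The bank has one sensor if $\gamma=1$, and $N_i$ sensors if $\gamma=2/3$. Let $d$ be the total number of coordinates.

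A *group* is a single driver or a whole bank. A coordinate $u$ attached to a node of height $i$ has length $S_u=S_i$ and unit $a_u=(\text{size of its group})^{-1/2}$. Thus $1\le1/a_u\le S_u^{1/3}$, and $\sum a_u^2=1$ over each group. Set
$$p_u=x_u/a_u,\qquad x_u^\ast=a_uS_u .$$
There are $S^2/(S_i^2\rho_{k-1})$ nodes of height $i<k$. Hence
$$\|x^\ast\|^2=S^2(1+2k/\rho_{k-1})\le1.2\,S^2,\qquad\#\{\text{groups}\}\le\|x^\ast\|^2/S_0^2\le\eta S^2.\tag{5}$$

**Switches.** Consider the continuous piecewise linear function of $p$ that, from left to right:

- equals $-p$ up to $p=\eta^2/4$;
- rises with slope $\eta$ to the value $\eta$, and stays there until $p=4$;
- rises with slope $1$ to the value $\eta^2S_u$, and stays there until $p=(1-\eta^2)S_u$;
- equals $S_u-p$ thereafter.

Let $V_u$ be its convolution with an even, nonnegative mollifier of radius $\eta^2/8$. Then $|V_u'|\le1$, and $V_u\ge-\eta^2/4$ on $(-\infty,S_u]$. Also,
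$$V_u(p)=\begin{cases}-p,&p\le\eta^2/8,\\ \eta,&2\le p\le3,\\ \eta^2S_u,&S_u/4\le p\le3S_u/4,\\ S_u-p,&p\ge(1-\eta^2/2)S_u.\end{cases}$$
A coordinate in the last range is called *finished*.

Fix two smooth nondecreasing functions $b$ and $\psi$. The function $b$ vanishes on $(-\infty,-2]$, has $b'=1$ on $[-1,2]$, and is constant on $[3,\infty)$. The function $\psi$ vanishes on $(-\infty,1/2]$ and equals $1$ on $[3/4,\infty)$. The *signal* of a group is
$$\sigma=\sum_{u\in\text{group}}a_u^2\,\psi(p_u/S_u).$$

**Gates.** We need a smooth logical "or" of any number of signals. Let $\Gamma$ be the convolution of $\min\{1,\max\{0,6\max_i\sigma_i-5/2\}\}$ with a product of one-dimensional mollifiers of radius $1/12$. It is nondecreasing in each input. It vanishes if all inputs are at most $1/3$, and it equals $1$ if some input is at least $2/3$.

The function being mollified is $6$-Lipschitz in the maximum norm. Placing one derivative on it and one on the mollifier gives
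$$\sum_j|\partial_j\Gamma|\le6,\qquad\sum_j|\partial_i\partial_j\Gamma|\le C\quad\text{for each }i.\tag{6}$$
In particular $\|\nabla^2\Gamma\|\le C$, whatever the number of inputs.

The *successor* of a non-root node is the first leaf in the subtree of its next sibling, or its parent if it has no next sibling. The gate $G_u(x)$ of a coordinate $u$ is $\Gamma$ applied to the signals sent to $u$, according to three rules:

- A non-root driver sends its signal to the driver of its successor.
- The bank of a node sends its signal to the driver of that node's parent.
- The root sends its signal to every other coordinate.

As an exception, the driver of the first leaf of the tree has $G_u\equiv1$. By (5), if a group of length $S_u$ sends its signal to $w$ groups, then
$$w\le\eta S_u^2.\tag{7}$$

**Cells.** Let $v$ be a non-root node of height $i$ whose sensors have unit $a$. Divide $[S_i/4,S_i/2]$ into $N_i$ equal cells. For both values of $\gamma$, each cell has length $1/(4a)$. If $\gamma=2/3$, the $j$th sensor *owns* the $j$th cell. If $\gamma=1$, the single sensor owns an arbitrary set of at least half the cells. The results of this section hold for every such choice.

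Fix a smooth bump with values in $[0,1]$, compact support in $(0,1)$, and integral at least $1/2$. For a sensor $u$, let $\beta_u$ be the sum of copies of this bump fitted to the cells it owns. Then
$$|\beta_u'|\le Ca,\qquad|\beta_u''|\le Ca^2,\qquad|\operatorname{supp}\beta_u|\le\frac{a^2S_i}4,\qquad\int\beta_u\ge\frac{a^2S_i}{16}.\tag{8}$$
Call $u$ *active* when $x_v\in\operatorname{supp}\beta_u$. At most one sensor in each bank is active at any point.

**The objective.** With $v(u)$ denoting the node of sensor $u$, define
$$P(x)=128\eta^2\sum_{\text{sensors }u}a_u^{-2}\,\beta_u(x_{v(u)})\,b(a_ux_u),$$
$$F(x)=-\sum_ua_u^2\int_0^{p_u}V_u(p)\,dp-\eta^2\sum_ua_u^2\,G_u(x)\,b(p_u)-P(x).\tag{9}$$
Its gradient system is
$$\dot x_u=a_uV_u(p_u)+\eta^2a_uG_ub'(p_u)+r_u+q_u.\tag{10}$$
Here $q_u=\partial P/\partial x_u$ and, with $\sigma$ the signal of the group of $u$,
$$r_u=\frac{\eta^2a_u}{S_u}\psi'(p_u/S_u)\,\Lambda,\qquad\Lambda=\sum_{u'}a_{u'}^2\,b(p_{u'})\frac{\partial G_{u'}}{\partial\sigma}.\tag{11}$$

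For a node $v$ and its sensors $u$ of unit $a$, (8) gives
$$|q_u|,\ |q_v|\le C\eta^2/a,\qquad\|\nabla q_u\|,\ \|\nabla q_v\|\le C\eta^2.\tag{12}$$
The last three terms of (10) are nonnegative, except for $q_v$ when a driver $v$ is among its cells. Thus $\dot p_u\ge V_u(p_u)$ outside that case. In that case,
$$\dot x_v=\eta^2S_v+q_v\in\left[\tfrac12\eta^2S_v,\ 2\eta^2S_v\right]\qquad(S_v/4\le x_v\le S_v/2).\tag{13}$$

### 4.2 Smoothness, Convergence and Overshoot

Let $\mathcal T$ be the set where all coordinates are finished. On $\mathcal T$, all gates equal $1$ and $P=0$, so $F=\frac12\|x-x^\ast\|^2+\text{const}$. This set is forward invariant and contains the unit ball about $x^\ast$.

**Proposition 3 (Smoothness).** *The function $E=F-\frac12\|x\|^2$ satisfies $|E(0)|\le C$, $\|\nabla E\|\le CS$ and $\|\nabla^2E\|\le C$.*

*Proof.* We have $E(0)=-\eta^2b(0)$ and $0\le V_u(p)+p\le S_u$. By (7) and (10)–(12), the part of $\nabla E$ in a group of length $S_u$ has norm at most $CS_u$. The gradient bound follows from (5).

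The Hessian of the first sum in (9) is diagonal with entries in $[-1,1]$. The Hessian of $P$ consists of disjoint $2\times2$ blocks bounded by (12). For the gate sum, let $\delta$ and $\delta^2$ denote first and second derivatives in a direction $\delta x$. The signal of a group of length $S_u$ satisfies
$$|\delta\sigma|^2+|\delta^2\sigma|\le C\|\delta x_{\rm group}\|^2/S_u^2 .$$
By (6), the second derivative of the gate sum is bounded in absolute value by
$$C\|\delta x\|^2+C\sum_ua_u^2\sum_{\sigma\text{ sent to }u}\left(|\delta\sigma|^2+|\delta^2\sigma|\right).$$
By (7), this is at most $C\|\delta x\|^2$. ∎

**Proposition 4 (Fast Convergence).** *Every trajectory of (10) with $\|x(0)\|\le S^2$ enters $\mathcal T$ by time $T=Ck(\log S+\eta^{-2})$.*

*Proof.* Each condition $p_u\ge c$, with $c=-1$ or $2\le c<S_u$, is forward invariant. For a suitable $T_0=C(\log S+\eta^{-2})$, the following three facts hold.

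(i) From time $T_0$ on, every $p_u\ge-1$. Indeed, $|p_u(0)|\le S^3$, and $\dot p_u\ge-p_u$ while $p_u\le0$.

(ii) A coordinate with $p_u\ge2$ finishes within time $T_0$, since $\dot p_u\ge V_u(p_u)/2$ until it does. The same holds for a coordinate with $p_u\ge-1$ whose gate remains equal to $1$, since then $\dot p_u\ge\eta^2/2$ on $[-1,2]$.

(iii) If a non-root driver $v$ crosses all of $[S_v/4,S_v/2]$ after time $T_0$, each of its sensors has $p_u\ge2$ at the end of the crossing. Suppose not. Then $p_u\in[-1,2)$ throughout, so $b'(a_ux_u)=b'(a_u^2p_u)=1$. By (8) and (13), the term $q_u$ raises $p_u$ by at least
$$128\eta^2a_u^{-2}\cdot\frac{a_u^2S_v/16}{2\eta^2S_v}=4 .$$
The crossing lasts at most $1/(2\eta^2)$, so $V_u$ lowers $p_u$ by at most $1/8$. This is a contradiction.

Call a node *late* if $x_v(T_0)\le S_v/4$. All other drivers are finished by time $2T_0$. We prove the following claim by induction on height: if $v$ has height $i$, and the gate of the first leaf of its subtree equals $1$ from time $2T_0$ on, then the driver $v$ is finished by time $(2i+3)T_0$.

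For leaves, this is (ii). If no child of $v$ is late, the last child opens the gate of $v$ by time $2T_0$, and (ii) applies. Otherwise, let $v'$ be the first late child. Its first leaf is either the first leaf of $v$ or the successor of a sibling that is not late. By induction, $v'$ finishes by time $(2i+1)T_0$. Being late, it crosses all its cells after $T_0$. By (iii) and (ii), its bank finishes by time $(2i+2)T_0$. This opens the gate of $v$ and proves the claim.

The root therefore finishes by time $(2k+3)T_0$. It opens all other gates, so every coordinate finishes by time $(2k+4)T_0$. ∎

A displacement can grow by a factor of order $S_i$ at each height $i$. The next result shows that these factors do not accumulate. The reason is that, for the purposes of the estimate, a perturbed switch passes on only a shift in its firing time.

**Proposition 5 (Amplifications Do Not Multiply).** *The flow of (10) satisfies $\|D\varphi_t(x)\|\le CSe^{C\eta t}$ for all $x$ and $t\ge0$.*

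The proof is given in the Supporting Information.

### 4.3 Nested Combination

We now localize $F$ and nest $\ell$ copies of it, which will produce the factor $\log(1/\varepsilon)$. Let $n>\ell d$, and let $z^{(1)},\dots,z^{(\ell)}$ be the first $\ell$ blocks of $d$ coordinates of $z\in\mathbb R^n$. Put $R=S^2$. Fix a smooth cutoff $\theta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let
$$\hat E_j(z)=\theta(\|z\|/R)\,E(z^{(j)}).$$
The ownership of cells may differ from block to block.

Let $K=S^{1+C_1\eta k}$, with $C_1$ a sufficiently large absolute constant, and let $s=1/(2RK^2)$. Set $c_0=0$, and obtain $c_j$ from $c_{j-1}$ by placing $s^{j-1}x^\ast$ in block $j$. Define
$$f(z)=\tfrac12\|z\|^2+\sum_{j=1}^\ell s^{2(j-1)}\hat E_j\!\left(\frac{z-c_{j-1}}{s^{j-1}}\right).\tag{14}$$

**Proposition 6 (Global Contraction).** *There is an absolute constant $L_0$ such that $f\in\mathcal F(L_0,\eta,2L_0K^2/\eta)$. The minimizer of $f$ is $c_\ell$, and $\|c_\ell\|\le1.2\,S$.*

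*Proof.* First consider a single stage, $\frac12\|z\|^2+\hat E_j(z)$. Proposition 3 gives $\|\nabla\hat E_j\|\le CS\le R/2$ and $\|\nabla^2\hat E_j\|\le C$. A trajectory therefore spends at most two time units in the shell $R\le\|z\|\le2R$, and then remains in $\|z\|\le R$. There, block $j$ follows (10) and the other coordinates follow $\dot z=-z$.

By Proposition 4, the Hessian along the trajectory equals $I$ outside one *exceptional interval* of length at most $T+2$. This interval ends once $\|z\|\le R$ and $z^{(j)}\in\mathcal T$. By Proposition 5, displacements grow over any subinterval of length $t$ by at most
$$CSe^{C\eta T}\le Ke^{-2\eta t}.$$
Here we used $e^{C\eta T}\le S^{C\eta k}e^{Ck/\eta}$ and took $B$ large.

Now let $\mathcal B_j$ be the ball of radius $s^{j-1}$ about $c_j$. By induction, the quadratic term and the first $j$ summands of (14) add up to $\frac12\|z-c_j\|^2+\text{const}$ on $\mathcal B_j$. All later summands are supported in the concentric ball of radius $2Rs^j=s^{j-1}K^{-2}$. Near any point, $f$ is thus a rescaled single stage plus a constant, and $\|\nabla^2f\|\le L_0$.

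A trajectory passes through the stages in order. Between consecutive exceptional intervals, it crosses the annulus between the two concentric balls. This takes time $2\log K$, during which the Hessian is $I$. If $[0,t]$ meets $i\ge1$ exceptional intervals, it follows that
$$\|D\varphi_t\|\le K^ie^{-2\eta t}\,e^{-(1-2\eta)\,2(i-1)\log K}\le Ke^{-2\eta t}.$$
If it meets none, then $\|D\varphi_t\|=e^{-t}$. Proposition 1(b) now gives contraction. The point $c_\ell$ is stationary, and (5) bounds its norm. ∎

## 5 Lower Bounds for Arbitrary Algorithms

The class $\mathcal F$ is invariant under rotations. We use a random rotation to conceal the coordinates of (14), as in [17,18].

**Proposition 7 (Slow Discovery).** *Suppose $s^{\ell-1}\ge2\varepsilon$ and $Q<\ell N_{k-1}/4$, and let $n$ be sufficiently large. If $\gamma=1$, every deterministic algorithm with $Q$ queries fails on a rotation of (14), for some ownership of cells. If $\gamma=2/3$, every randomized algorithm with $Q$ queries fails with probability at least $3/4$ on some rotation of (14). Both statements hold when queries return derivatives of all orders.*

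*Proof.* Let $U$ be a uniformly random orthogonal matrix, and consider the objective $y\mapsto f(U^\top y)$. We describe queries in the coordinates $z=U^\top y$. We run the algorithm against a simulated oracle that releases columns of $U$ gradually, and then show that the simulation is usually exact.

*The schedule.* Assign a round $t(v)$ to each node of each block as follows.

- The first leaf of the first block has round $1$. The first leaf of each later block comes one round after the preceding root.
- A leaf that is the successor of $v$ has round $t(v)+1$.
- A node of height $i+1$, with first child $v'$ and last child $v''$, has round $1+\min\{t(v''),\ t(v')+\lfloor N_i/4\rfloor\}$.

Rounds increase along each list of siblings. Let $\Delta_i$ count the rounds from the first leaf of a node of height $i$ to the node itself, inclusive. Then $\Delta_0=1$ and $\Delta_{i+1}\ge\min\{\rho_i\Delta_i,N_i/4\}$. By induction, $\Delta_{i+1}\ge N_i/4$. The root of the last block therefore has round $\ell\Delta_k>Q$.

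*The simulation.* Let $J_t$ be the set of coordinates released by the end of round $t$, with $J_0=\emptyset$. The driver $v$ is released by round $t(v)$. If $v$ has height $i<k$, its whole bank is released in round $t(v)+\lfloor N_i/4\rfloor+1$. Whatever remains of a block is released one round after its root.

There is one adaptive rule. Suppose $v$ has height $i<k$, its block is not fully released, and $t(v)<t\le t(v)+\lfloor N_i/4\rfloor$. If query $t$ puts the rescaled driver $x_v$ in the interior of a cell, we *mark* that cell. For $\gamma=2/3$, we release its owner immediately. For $\gamma=1$, the sensor is assigned all unmarked cells when it is released, or at the end of the run if it is never released. It then owns at least three quarters of the cells. No other releases occur.

Since $\|z-c_j\|^2=\|z\|^2-2c_j^\top z+\|c_j\|^2$, formula (14) expresses $f$ through $\|z\|^2$ and the first $\ell d$ coordinates. Let $f^J$ be obtained by setting those coordinates outside $J$ to zero while keeping $\|z\|^2$. In $f^J$, also omit the terms of $P$ that belong to sensors outside $J$. Query $t$ is answered using $y\mapsto f^{J_t}(U^\top y)$. This function depends on $U$ only through released columns.

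*Exactness.* Put $\mu=s^{\ell-1}\eta^2/(8S)$. Call query $t$ *blind* if $\|z\|>3R$, or if $|z_u|<\mu$ for every $u\le\ell d$ outside $J_{t-1}$. We claim that $f=f^{J_t}$ near a blind query, where $f$ uses the final ownership of cells.

If $\|z\|>3R$, both functions equal $\frac12\|z\|^2$. Otherwise, consider summand $j$ of (14). If the root of an earlier block $j'$ is outside $J_{t-1}$, its coordinate is too small for the point to lie in $\mathcal B_{j'}$. The summand then vanishes locally in both functions.

In the remaining case, $J_t$ contains all earlier blocks and the first leaf of block $j$. In particular, the two cutoffs agree. A coordinate $u\notin J_t$ of block $j$ has $|p_u|<\eta^2/8$. Its switch potential cancels its quadratic term in $E$, and it contributes nothing to any signal or bump. It can enter $E$ only through $G_ub(p_u)$ or, if it is a sensor, through its term in $P$. Both vanish locally:

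- A nonzero driver signal sent to $u$ would come from a driver in $J_{t-1}$. A bank signal above $1/4$ would come from a fully released bank. In either case the schedule would put $u$ in $J_t$. Thus all inputs of $G_u$ are at most $1/4$, and $G_u=0$ locally.
- If $u$ were active, its driver would lie in $J_{t-1}$, and its cell would be marked in round $t$. For $\gamma=2/3$, this would release $u$. For $\gamma=1$, the cell would not be owned by $u$. Thus $u$ is not active.

This proves the claim.

*Probability.* Treat the output as query $Q+1$. Fix the algorithm's random seed, and condition on the columns released before round $t$. These determine query $t$. Any rotation fixing these columns leaves the simulated history unchanged. Each unreleased column is therefore uniform on the unit sphere of their orthogonal complement.

If $\|z\|\le3R$, it follows that $\mathbb Ez_u^2\le9R^2/(n-\ell d)$ for each unreleased $u$. The probability that some query is not blind is at most
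$$\frac{9R^2(Q+1)\ell d}{(n-\ell d)\mu^2},$$
which is at most $1/4$ for large $n$.

When all queries are blind, the simulation is a true run of the algorithm. The last root is unreleased, so
$$\|\hat z-c_\ell\|\ge0.9\,s^{\ell-1}S>\varepsilon\|c_\ell\| .$$
For $\gamma=1$, choose any $U$ for which this happens, with the resulting ownership of cells. For $\gamma=2/3$, the function $f$ does not depend on the run. Averaging gives a fixed $U$ on which the algorithm fails with probability at least $3/4$. ∎

*Proof of Theorem 1(b).* Take $\eta=L_0/\kappa$ and $k=1+\lceil\log_2\kappa\rceil$. Let $B$ be the largest integer for which $2\kappa K^2\le\chi$. For $\chi\ge\chi_0(\kappa)$, this $B$ is as large as Section 4 requires, and Proposition 6 gives $f\in\mathcal F(L_0,\eta,\chi)$.

For large $B$, replacing $B$ by $B+1$ at most doubles $K$, so $\chi\le8\kappa K^2$. Since $K=S^{1+C_1\eta k}$, inequality (4) gives
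$$N_{k-1}\ge\chi^{\gamma/2-C(\log\kappa)/\kappa}.$$
Let $\ell\ge1$ be the largest integer with $s^{\ell-1}\ge2\varepsilon$. Then
$$\ell\ge\frac{\log(1/\varepsilon)}{2\log(1/s)}\ge\frac{\log(1/\varepsilon)}{C\log\chi}.$$
By Proposition 7, at least $\ell N_{k-1}/4$ queries are needed. Enlarging $C_0$ and $\chi_0(\kappa)$ absorbs the factor $C\log\chi$. Finally, $\gamma/2$ equals $1/2$ in the deterministic case and $1/3$ in the randomized case. ∎

## 6 Conclusions

Contraction in an arbitrary metric guarantees global convergence of gradient flow, but the conditioning of the metric governs the cost of computing the limit. When the dimension is unrestricted and the metric is unknown, this cost grows as $\chi^{1/2}$ for deterministic algorithms and as $\chi^{1/3}$ for randomized ones, up to an error in the exponent that vanishes as $\kappa$ grows. The logarithmic dependence on $\chi$ available in continuous time therefore cannot be recovered by any discretization, or by any other method based on local information.

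The lower bounds concern large $\chi$ at fixed $\kappa$, and they do not determine the joint dependence on the two parameters. They also leave open what can be gained in low dimension, under bounds on higher derivatives, or when the algorithm can evaluate the metric.

## Supporting Information

**Proof of Proposition 5**

Let $\delta x(t)$ be a differential displacement of (10) with $\|\delta x(0)\|=1$. The prefix $\delta$ denotes the corresponding variation of any quantity. Differential inequalities for absolute values hold almost everywhere.

*Differential coordinates.* Define the weight
$$\omega_u=V_u\big(\min\{\max\{p_u,2\},\,S_u/2\}\big)\in[\eta,\ \eta^2S_u].$$
It equals $\eta$ for $p_u\le3$ and $\eta^2S_u$ for $p_u\ge S_u/4$. Where its derivative in $p_u$ is nonzero, we have $\omega_u=V_u$, $V_u'>0$ and $\dot p_u\ge V_u$. Elsewhere, $V_u'\le\eta$. Hence, along every trajectory,
$$V_u'(p_u)-\tfrac{d}{dt}\log\omega_u\le\eta.\tag{15}$$
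For a driver $v$ and each of its sensors $u$, set
$$\xi_v=\frac{\delta x_v}{\omega_v},\qquad\zeta_u=\delta x_u-q_u\xi_v,\qquad\xi_u=\frac{\zeta_u}{a_u\omega_u}.$$
The correction in $\zeta_u$ removes the effect of a pure time shift of the driver. By (12), $|q_u\xi_v|\le|\delta x_v|$, and this term vanishes unless $u$ is active. Let
$$X=\max_{\text{drivers}}|\xi_v|,\qquad Y=\max_{\text{banks}}\Big(\sum_{u\in\text{bank}}a_u^2\xi_u^2\Big)^{1/2}.$$
Then $X(0)\le1/\eta$ and $Y(0)\le2/\eta$. Conversely, each group of length $S_u$ satisfies
$$\|\delta x_{\rm group}\|\le\eta^2S_u(X+Y).\tag{16}$$

*Gate terms.* Suppose $p_u\ge S_u/2$. If $u$ is a sensor, then $a_ux_u\ge a_u^2S_u/2>3$, so $q_u=0$. For drivers and sensors alike, we thus have $\delta p_u/S_u=\eta^2\xi_u$ in this range. Every signal therefore satisfies $|\delta\sigma|\le C\eta^2(X+Y)$. By (6),
$$|\delta G_u|+|\delta(\partial G_u/\partial\sigma)|\le C\eta^2(X+Y).$$

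Where $b'(p_u)\ne0$, we have $\delta p_u=\eta\xi_u$, with an additional term $q_u\xi_v/a_u$ if $u$ is an active sensor. Each bank has at most one active sensor, and $a_uq_u\le C\eta^2$. Hence, over any group,
$$\sum a_u^2\,|b'(p_u)\,\delta p_u|\le C\eta(X+Y).$$
In (11), with $w$ as in (7), we obtain $|\Lambda|\le Cw$ and $|\delta\Lambda|\le C\eta w(X+Y)$. The variation $\delta r_u$ vanishes unless $p_u\ge S_u/2$, where $\omega_u=\eta^2S_u$. Using $w\le\eta S_u^2$, we conclude that the quantity
$$g_u=\eta^2a_ub'(p_u)\,\delta G_u+\delta r_u$$
satisfies
$$\frac{|g_u|}{a_u\omega_u}\le C\eta^2\left(|\xi_u|+X+Y\right).\tag{17}$$

*Drivers.* Varying (10) gives
$$\delta\dot x_v=\big(V_v'+\eta^2G_vb''(p_v)\big)\delta x_v+g_v+\delta q_v .$$
The last term vanishes unless $v$ has an active sensor. In that case $\omega_v=\eta^2S_v$, and (12) and (16) give $|\delta q_v|/\omega_v\le C\eta^2(X+Y)$. With (15) and (17),
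$$\tfrac{d}{dt}|\xi_v|\le C\eta\,(X+\eta Y).\tag{18}$$
While a sensor $u$ of $v$ is active, (13) gives $\dot\xi_v=\delta q_v/(\eta^2S_v)$. Hence
$$|\dot\xi_v|\le C\eta^2X+C|\zeta_u|/S_v.\tag{19}$$

*Sensors.* Let $u$ be a sensor of $v$. Write $a=a_u$, and let $\mathbf 1_u(t)$ indicate that $u$ is active. Put
$$\lambda=V_u'+\eta^2G_ub''(p_u)+\partial_uq_u=V_u'+O(\eta^2),$$
so that $\delta\dot x_u=\lambda\,\delta x_u+(\partial_vq_u)\,\delta x_v+g_u$.

While $u$ is active, $\delta x_v=\eta^2S_v\xi_v$ and $\dot x_v=\eta^2S_v+q_v$. The two terms of size $\eta^2S_v$ therefore cancel when $\zeta_u$ is differentiated, leaving
$$\dot\zeta_u=\lambda\zeta_u+\big(\lambda q_u-q_v\,\partial_vq_u-\dot x_u\,\partial_uq_u\big)\xi_v-q_u\dot\xi_v+g_u.\tag{20}$$
When $u$ is not active, $q_u$ and its derivatives vanish, so (20) holds at all times.

If $\partial_uq_u\ne0$, then $|x_u|\le3/a$ and $r_u=0$. Since $|V_u(p)|\le|p|$, this gives $|\dot x_u|\le C/a$. By (12), the coefficient of $\xi_v$ in (20) is thus at most $C\eta^2a^{-1}\mathbf 1_u$ in absolute value. By (19),
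$$|q_u\dot\xi_v|\le C\eta^2a^{-1}X\,\mathbf 1_u+C\eta^2|\zeta_u| .$$
Dividing by $a\omega_u\ge a\eta$, and using (15) and (17), we obtain
$$\tfrac{d}{dt}|\xi_u|\le C\eta|\xi_u|+C\eta^2(X+Y)+C\eta\,a^{-2}X\,\mathbf 1_u.\tag{21}$$
The last coefficient may be large, but it acts only briefly. The driver crosses its cells at most once, so (8) and (13) give
$$\int_0^\infty\mathbf 1_u\,dt\le\frac{a^2}{2\eta^2}.$$

*Combination.* Let $\bar X(t)=\max_{[0,t]}X$ and $Z=\bar X+\eta Y$. Integrating (18) gives
$$\bar X(t)\le X(0)+C\eta\int_0^tZ .$$
Next, integrate (21) and apply Minkowski's inequality in each bank, whose weights $a_u^2$ sum to one. This gives
$$\eta Y(t)\le\eta Y(0)+C\eta\int_0^tZ+C\bar X(t).$$
Together these yield $Z(t)\le CZ(0)+C\eta\int_0^tZ$. By Grönwall's inequality, $Z(t)\le C\eta^{-1}e^{C\eta t}$. Finally, (5) and (16) give
$$\|\delta x(t)\|\le C\eta^2S(X+Y)\le C\eta SZ(t)\le CSe^{C\eta t}.\qquad∎$$
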